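# Public-Seed Wasserstein Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein differential privacy (WDP) requires the output distributions on adjacent datasets to be close in $\mu$-Wasserstein distance. For additive noise mechanisms, this guarantee survives publication of the random seed. We determine how much a general mechanism loses when its seed is published, provided that it is implemented in the best possible way. For $n$ binary records, Euclidean outputs and every order $\mu\ge2$, the worst-case loss in the privacy budget is a factor $\Theta(n^{1-1/(2\mu)})$, with absolute constants. At order 2 the factor is $\Theta(n^{3/4})$. The upper bound preserves every output distribution exactly and needs no assumption on dimension or range. The lower bound embeds the cosets of a tensor code in the space of datasets. We also obtain the sharp dependence on the size of the record universe over a wide range, and on the dimension when outputs are bounded. Finally, we show that the formula fails for $1<\mu<3/2$.

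## 1 Introduction

Differential privacy (DP) relies on secret randomness (Dwork et al. 2006). An observer who knows the seed of a mechanism sees a deterministic function of the data, and a deterministic function satisfies $\varepsilon$-DP only if it is constant.

Yang, Qi, and Zhou (2024) proposed Wasserstein differential privacy, which measures privacy loss by an optimal transport cost. Here the role of secrecy is much less clear. For the Laplace and Gaussian mechanisms, an optimal transport plan simply reuses the noise on both datasets. Publishing the noise therefore costs nothing. The same is true of every mechanism with scalar output, once it is implemented through its quantile function. One might suspect that WDP is just the sensitivity of a deterministic query, averaged over a seed.

However, WDP allows a separate transport plan for each adjacent pair, and these plans need not be consistent around a cycle of datasets. A seed has to serve all datasets at once. In this paper, we ask: *if a mechanism satisfies $(\mu,\varepsilon)$-WDP, what budget can it keep when its seed is public?* The triangle inequality gives $2n\varepsilon$ for datasets of $n$ records. We show that for binary records and $\mu\ge2$ the worst-case answer is

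$$\Theta\big(n^{1-\frac1{2\mu}}\,\varepsilon\big).$$

Our contributions are as follows.

Firstly, we prove that every WDP mechanism has an implementation achieving this bound, whatever its output dimension (see Theorem 1).

Secondly, we construct one mechanism that attains the bound at all orders $\mu\ge2$ simultaneously. The lower bound also holds for algorithms that merely keep their outputs near the supports of this mechanism (see Theorem 2).

Thirdly, we determine how the answer depends on the record universe and, for bounded outputs, on the dimension (see Corollaries 1 and 2).

Fourthly, we prove that the exponent is not monotone in the order. It equals $3/4$ at $\mu=2$ and tends to 1 both as $\mu\to\infty$ and as $\mu\downarrow1$ (see Theorem 3).

## 2 Related Work

Transport distances between output distributions also define average sensitivity (Varma and Yoshida 2021) and Lipschitz continuity of algorithms (Kumabe and Yoshida 2023). The latter work considers shared randomness as well. Stability proofs for stochastic gradient descent usually compare two runs with the same seed (Hardt, Recht, and Singer 2016).

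Simultaneous couplings go back to Kleinberg and Tardos (2002) and Charikar (2002). For total variation they lose only a factor 2 (see also Angel and Spinka 2019). The closest work to ours is Li and Anantharam (2019). For the cost $\|x-y\|^\mu$ on $\mathbb R^d$, with $d\ge2$ and $\mu\ge1$, they show that no coupling of all distributions is within a finite factor of pairwise optimal. They give positive results that depend on the dimension and on the aspect ratio of the support. They also obtain a factor $O(\log N)$ for $N$ distributions under a metric cost. With $N=2^n$ datasets, this is no better than the triangle inequality. Our upper bound improves on the triangle inequality polynomially, in every dimension, for all $1<\mu<\infty$. Our lower bound meets an additional constraint, since the hard family must be a Lipschitz image of the entire space of datasets.

Several of our tools come from metric geometry. Markov type was introduced by Ball (1992) and established for Wasserstein spaces by Ohta (2009), Andoni, Naor, and Neiman (2018), and Zolotov (2018). Random partitions and the trees built from them are due to Bartal (1996); see Naor and Ren (2025) for recent results. Khot and Naor (2006) used quotients of the cube by codes to prove nonembeddability. Gopalan, Vadhan, and Zhou (2014) related $\ell_1$ embeddings of such quotients to local testability.

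## 3 Public-Seed Wasserstein Differential Privacy

A dataset is an element of $\mathcal X^n$, where $|\mathcal X|=q\ge2$. We write $D\sim D'$ if two datasets differ in one record. A mechanism $\mathcal M$ assigns to each dataset a distribution $P_D$ on $\mathbb R^d$. The symbol $\|\cdot\|$ denotes the Euclidean norm, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1** ($(\mu,\varepsilon)$-WDP (Yang, Qi, and Zhou 2024)). For $1\le\mu\le\infty$, let $W_\mu(P,Q)$ be the infimum of $\|X-Y\|_{L^\mu}$ over all couplings $X\sim P$, $Y\sim Q$. A mechanism satisfies $(\mu,\varepsilon)$-WDP if $W_\mu(P_D,P_{D'})\le\varepsilon$ for all $D\sim D'$.

**Definition 2** (Public-Seed Budget). A *realization* of $\mathcal M$ is a family of random vectors $X_D\sim P_D$ on one probability space. The *public-seed budget* of $\mathcal M$ is

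$$\beta_\mu(\mathcal M)=\inf_{\text{realizations}}\ \max_{D\sim D'}\|X_D-X_{D'}\|_{L^\mu}.$$

A realization is an implementation $X_D=\mathcal A(D,\omega)$ with seed $\omega$. Given $\omega$, the two output distributions are point masses at distance $\|X_D-X_{D'}\|$. Thus $\beta_\mu$ is the privacy loss against an observer who knows the seed, averaged in $L^\mu$.

**Definition 3** (Price of a Public Seed). The *price* $\Pi_\mu(n,q)$ is the supremum of $\beta_\mu(\mathcal M)/\varepsilon$ over all dimensions and all $(\mu,\varepsilon)$-WDP mechanisms on $\mathcal X^n$. By scaling, it does not depend on $\varepsilon>0$.

## 4 Properties of the Public-Seed Budget

The properties in this section follow from known techniques. Their proofs are in the appendix.

**Proposition 1** (Additive Noise). Let $\mathcal M(D)=f(D)+Z$, where $Z$ is integrable and its distribution does not depend on $D$. Then $\beta_\mu(\mathcal M)$ and the smallest WDP budget of $\mathcal M$ both equal $\max_{D\sim D'}\|f(D)-f(D')\|$.

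In particular, the budget does not depend on the noise scale, contrary to Propositions 7 and 8 of Yang, Qi, and Zhou (2024). From that paper we use only the definition, the triangle inequality and monotonicity in the order.

**Proposition 2** (Scalar Outputs). If $d=1$ and $\mathcal M$ satisfies $(\mu,\varepsilon)$-WDP, then $\beta_\mu(\mathcal M)\le\varepsilon$.

**Proposition 3** (Triangle Bound). For every $\mu$, we have $\Pi_\mu(n,q)\le2n$.

We call a $(\mu,\varepsilon)$-WDP mechanism *bounded* if its outputs lie in a ball of radius $n\varepsilon$. This is the usual scale of an estimator with outputs in the unit ball and budget $1/n$.

**Proposition 4** (Bounded Outputs). For $1<\mu<\infty$, a bounded $(\mu,\varepsilon)$-WDP mechanism satisfies

$$\beta_\mu(\mathcal M)\le C\,\frac{\mu}{\mu-1}\;n^{1-\frac1\mu}\,d^{\frac1{2\mu}}\,\varepsilon .$$

For $\mu=1$, it satisfies $\beta_1(\mathcal M)\le C\sqrt d\,\log(2n)\,\varepsilon$.

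## 5 The Price of a Public Seed

### 5.1 Upper Bound

Proposition 4 partitions the output space, so it depends on both dimension and range. To remove these dependences, we partition the datasets instead. In this subsection, $\mathcal M$ satisfies $(\mu,\varepsilon)$-WDP with $1\le\mu<\infty$, and

$$p=\min\{\mu,2\},\qquad H=n\log q .$$

The first lemma is a form of the known Markov type inequality for Wasserstein spaces (Zolotov 2018).

**Lemma 1** (Displacement). Let $(U_t)$ be a stationary reversible Markov chain whose steps join adjacent datasets. For every integer $t\ge0$,

$$\mathbb E\,W_\mu(P_{U_0},P_{U_t})\le C\sqrt\mu\;t^{1/p}\,\varepsilon .$$

Such a chain moves slowly in Wasserstein distance, and it has at most $H$ units of information about its starting point to lose. Together, these facts produce clusters with small diameter and small boundary.

**Lemma 2** (Clustering). For every $\Delta>0$, there is a random partition of $\mathcal X^n$ such that $W_\mu(P_D,P_{D'})\le\Delta$ within each cell, and each adjacent pair is separated with probability at most $C\sqrt{\mu H}\,(\varepsilon/\Delta)^{p/2}$.

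Clusters at all scales form a tree, along which optimal plans can be glued consistently.

**Theorem 1** (Upper Bound). Every $(\mu,\varepsilon)$-WDP mechanism satisfies

$$\beta_\mu(\mathcal M)\le C\,n\varepsilon\left(\frac{n\log q}{n^{p}}\right)^{\frac1{2\mu}} .$$

*Proof.* See Appendices A.3–A.5.

### 5.2 Lower Bound

Our mechanism outputs a random member of a coset of a code. A fixed seed selects one member of every coset, and isoperimetry forces this selection to jump often. The main work is to encode the cosets as datasets and then define the mechanism on all remaining datasets.

Let $\mathcal X=\mathbb F_2^b$. We write $|\cdot|$ for Hamming weight, so $|D|$ counts the nonzero records of a dataset. Let $\ell$ be an even integer exceeding a sufficiently large absolute constant $\ell_0$. Assume that

$$m=\ell^2,\qquad s=n/\ell,\qquad nb\ge60m,\qquad s\ge60\log(8m). \tag{1}$$

**Lemma 3** (Encoding). There are absolute constants $a\ge1$ and $0<\delta<1$ with the following property. Under (1), there is an $\mathbb F_2$-linear map $A:\mathbb F_2^m\to\mathcal X^n$, with kernel $\mathcal C$, such that:

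1. $\dim\mathcal C\ge m/4$, and every nonzero word of $\mathcal C$ has weight greater than $\delta^2m$;
2. $|Ae_j|\le as$ for every standard basis vector $e_j$;
3. $|Ax|\ge\frac s5\min\{\operatorname{dist}(x,\mathcal C),\,\delta\ell\}$ for every $x$.

Put $z(x)=s\big((-1)^{x_1},\dots,(-1)^{x_m}\big)\in\mathbb R^m$, so that $\|z(x)\|=n$.

**Lemma 4** (Extension). Let $L=60+60/\delta$. There is an $(\infty,L)$-WDP mechanism on all of $\mathcal X^n$, with finitely many outputs, all of norm at most $2n$, such that $P_{Ax}$ is uniform on $z(x+\mathcal C)$ for every $x$.

**Theorem 2** (Lower Bound). Let $n\ge4$, $d\ge2$, $q\ge2$ and

$$k=\min\{d,\ n\log q,\ n^2/\log^2n\}.$$

There is a bounded $(\infty,\varepsilon)$-WDP mechanism with outputs in $\mathbb R^d$ such that, for all $1\le\mu\le\infty$,

$$\beta_\mu(\mathcal M)\ge c\,n\varepsilon\,(k/n^2)^{\frac1{2\mu}} .$$

The same bound holds for $\max_{D\sim D'}\|X_D-X_{D'}\|_{L^\mu}$ whenever each $X_D$ lies almost surely within distance $cn\varepsilon$ of the support of $P_D$.

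*Proof.* See Appendices A.6–A.8.

Since $(\infty,\varepsilon)$-WDP implies $(\mu,\varepsilon)$-WDP, Theorems 1 and 2 and Propositions 3 and 4 give the following conclusions.

**Corollary 1** (Exact Price). Let $n\ge4$, $2\le\mu\le\infty$ and $\log q\le n/\log^2n$. Then, with absolute constants,

$$\Pi_\mu(n,q)=\Theta\!\left(n\Big(\frac{\log q}{n}\Big)^{\frac1{2\mu}}\right).$$

For larger $q$ and every $\mu\ge1$, we have $cn(\log n)^{-1/\mu}\le\Pi_\mu(n,q)\le2n$.

**Corollary 2** (Dimension). Let $n\ge4$, $q=2$, $d\ge2$ and $\mu\ge2$. Among bounded mechanisms with outputs in $\mathbb R^d$, the price is

$$\Theta\big(n^{1-\frac1\mu}\min\{n,d\}^{\frac1{2\mu}}\big).$$

If $d\le n$, this also holds for $1<\mu<2$, with constants depending on $\mu$.

### 5.3 Orders Below Two

At small orders, mechanisms with a very large range have a second obstruction.

**Theorem 3** (Small Orders). For $1<\mu\le2$ and $n\ge2$, we have $\Pi_\mu(n,2)\ge\big((n-1)/4\big)^{1/\mu}$. Outputs in $\mathbb R^n$ suffice.

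*Proof.* See Appendix A.9.

For $1<\mu<3/2$, we have $1/\mu>1-1/(2\mu)$. Hence Corollary 1 does not extend to these orders, and boundedness cannot be dropped from Corollary 2 there. Table 1 collects the results.

| Mechanisms | Order | Price |
|---|---|---|
| Additive noise, or $d=1$ | $\mu\ge1$ | $1$ |
| Bounded, $2\le d\le n$ | $\mu>1$ | $\Theta_\mu\big(n^{1-1/\mu}d^{1/(2\mu)}\big)$ |
| All | $\mu\ge2$ | $\Theta\big(n^{1-1/(2\mu)}\big)$ |
| All | $1<\mu<2$ | $\Omega\big(n^{\max\{1/\mu,\,1-1/(2\mu)\}}\big)$ and $O\big(n^{1/2+1/(2\mu)}\big)$ |

*Table 1: The price of a public seed for $n$ binary records.*

## 6 Discussion

### 6.1 Relations to Other Frameworks

A public seed costs at most a factor 2 under total variation, and it destroys every nontrivial guarantee under $\varepsilon$-DP. WDP lies between these cases, with a polynomial price.

The results also limit a common proof method. An analysis that compares two runs with the same seed can certify no budget below $\beta_\mu$. For the mechanism of Theorem 2, it overstates the WDP budget polynomially under every implementation. Changing the output probabilities does not help, because the lower bound depends only on the supports.

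### 6.2 Limitations

We do not determine the unrestricted price for $1\le\mu<2$. At $\mu=1$ with binary records, our bounds are $\Omega(\sqrt n)$ and $O(n)$. For very large record universes, a factor $(\log n)^{1/\mu}$ remains. We also leave open the price in fixed dimension with unbounded outputs. The realization in Theorem 1 comes from a minimax argument over all datasets, and we make no claim about its running time.

## 7 Conclusion

We measured how much Wasserstein differential privacy depends on secret randomness. Additive noise and scalar mechanisms need no secrecy. For general mechanisms on $n$ binary records, secrecy is worth a factor $\Theta(n^{1-1/(2\mu)})$ in the worst case at every order $\mu\ge2$. The exponent for $1\le\mu<2$ remains open.

## Appendix A: Proof of Propositions and Theorems

### A.1 Proof of Propositions 1–3

For Proposition 1, Jensen's inequality gives $W_\mu(P_D,P_{D'})\ge\|f(D)-f(D')\|$. Using the same $Z$ for every dataset attains equality for all pairs.

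For Proposition 2, evaluate the quantile function of each $P_D$ at one uniform random variable. On the line, this monotone coupling is optimal for every pair and every order.

For Proposition 3, fix $D_0$ and draw $X_{D_0}\sim P_{D_0}$. Draw each other $X_D$ conditionally on $X_{D_0}$ according to an optimal plan. Then $\|X_D-X_{D_0}\|_{L^\mu}=W_\mu(P_D,P_{D_0})\le n\varepsilon$, and Minkowski's inequality finishes the proof. ∎

### A.2 Proof of Proposition 4

This is hierarchical rounding in the manner of Kleinberg and Tardos (2002), and it parallels Proposition 8 of Li and Anantharam (2019). We use two published facts.

- A Euclidean ball has a random partition into countably many Borel cells of diameter at most $\Delta$ that separates any $x,y$ with probability at most $C\sqrt d\,\|x-y\|/\Delta$ (Charikar et al. 1998).
- Finitely many distributions on a countable set can be coupled so that each pair disagrees with probability at most its $\ell_1$ distance (Kleinberg and Tardos 2002; Angel and Spinka 2019).

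Put $\Delta_i=2^{1-i}n\varepsilon$. Let $\mathcal Q_0$ be the trivial partition of the output ball. Obtain $\mathcal Q_i$ by refining $\mathcal Q_{i-1}$ with a random partition at scale $\Delta_i$. For $D\sim D'$, put

$$\tau_i=\sum_{K\in\mathcal Q_i}|P_D(K)-P_{D'}(K)|.$$

Applying the separation bounds to an optimal plan, and summing over the levels up to $i$, gives $\mathbb E\tau_i\le C\sqrt d\,\varepsilon/\Delta_i$.

Given the partitions, each dataset selects nested cells according to its conditional probabilities. Inside each cell, couple the choices of a child by the second fact, using fresh randomness. The selected cells shrink to a point $X_D$. Its distribution is within $W_\infty$ distance $\Delta_i$ of $P_D$ for every $i$, so it equals $P_D$.

Two datasets both reach $K\in\mathcal Q_{i-1}$ and then select different children $K'$ with probability at most

$$\min\{P_D(K),P_{D'}(K)\}\sum_{K'}\left|\frac{P_D(K')}{P_D(K)}-\frac{P_{D'}(K')}{P_{D'}(K)}\right|
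\le\sum_{K'}|P_D(K')-P_{D'}(K')|+|P_D(K)-P_{D'}(K)|.$$

Hence they first disagree at level $i$ with probability at most $2\tau_i$. In that case $\|X_D-X_{D'}\|\le\Delta_{i-1}$. Therefore

$$\mathbb E\|X_D-X_{D'}\|^\mu\le\sum_{i\ge1}\Delta_{i-1}^\mu\min\{1,\ C\sqrt d\,\varepsilon/\Delta_i\}.$$

For $\mu>1$, the sum is at most $C\sqrt d\,\varepsilon(2n\varepsilon)^{\mu-1}/(1-2^{1-\mu})$. For $\mu=1$, the terms with $\Delta_{i-1}\le\varepsilon$ sum to at most $2\varepsilon$. Each of the $O(\log 2n)$ other terms is at most $C\sqrt d\,\varepsilon$. ∎

### A.3 Proof of Lemma 1

For each adjacent pair $u,v$, choose an optimal plan $\gamma_{uv}$ between $P_u$ and $P_v$, with $\gamma_{vu}$ its transpose. Define a chain $Z_t=(U_t,Y_t)$ as follows. Start with $Y_0\sim P_{U_0}$. When $U$ moves from $u$ to $v$, move $Y$ by the conditional distribution of $\gamma_{uv}$ given its first coordinate.

The distribution of $(Z_0,Z_1)$ is symmetric, so this chain is stationary and reversible. Given the whole path of $U$, each $Y_t$ has distribution $P_{U_t}$. Hence

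$$\mathbb E\,W_\mu(P_{U_0},P_{U_t})\le\|Y_t-Y_0\|_{L^\mu}.$$

We use the forward and backward martingale decomposition, as in Naor et al. (2006). Let $\xi_i=Y_i-Y_{i-1}$ and $\eta(\zeta)=\mathbb E[\xi_1\mid Z_0=\zeta]$. Both $\xi_i$ and $\eta(Z_i)$ have $L^\mu$ norm at most $\varepsilon$, and

$$2(Y_t-Y_0)=\sum_{i=1}^t\big(\xi_i-\eta(Z_{i-1})\big)+\sum_{i=1}^t\big(\xi_i+\eta(Z_i)\big)+\eta(Z_0)-\eta(Z_t).$$

The first sum consists of martingale differences. By reversibility, so does the second when read backward. Martingale differences $d_i$ in a Hilbert space satisfy

$$\Big\|\sum_i d_i\Big\|_{L^\mu}\le C\sqrt\mu\,\Big(\sum_i\|d_i\|_{L^\mu}^p\Big)^{1/p}$$

(Pisier 1975; Naor et al. 2006). Applying this to both sums proves the lemma. ∎

### A.4 Proof of Lemma 2

We extract clusters from a random walk, in the spirit of Andersen and Peres (2009). We control their boundaries through entropy, an idea used by Benjamini et al. (2015).

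Normalize $\varepsilon=1$, and write $W(u,v)=W_\mu(P_u,P_v)$. Put $\phi=C_1\sqrt{\mu H}\,\Delta^{-p/2}$ for a large absolute constant $C_1$. If $\Delta\le1$, the partition into singletons suffices. Assume $\Delta>1$.

**Step 1: One cluster.** Let $w_{uv}=w_{vu}\ge0$ be weights on ordered adjacent pairs, not all zero. Put $\pi_u=\sum_vw_{uv}$. We find a nonempty set $S\subseteq\operatorname{supp}\pi$, of $W$-diameter at most $\Delta$, such that

$$\sum_{u,v}w_{uv}\,|1_S(u)-1_S(v)|\le\phi\,\pi(S). \tag{2}$$

By homogeneity, assume $\sum_u\pi_u=1$. Run the chain with transition probabilities $w_{uv}/\pi_u$, jumping at the times of a rate-one Poisson process. Let $h_t^x$ be its density with respect to $\pi$ at time $t$ when started at $x$. Define

$$I(t)=\sum_{x,u}\pi_x\pi_u\,h_t^x(u)\log h_t^x(u).$$

Then $I(t)\ge0$ and $I(0)=\sum_x\pi_x\log(1/\pi_x)\le H$.

For $t>0$, the function $h_t^x$ is positive on the component of $x$ and zero elsewhere. Differentiate on that component and use $(y-y')(\log y-\log y')\ge4(\sqrt y-\sqrt{y'})^2$. This gives

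$$-I'(t)\ge2\sum_{x,u,v}\pi_xw_{uv}\Big(\sqrt{h_t^x(u)}-\sqrt{h_t^x(v)}\Big)^2 .$$

For any $T>0$, there is therefore a time $t\in(0,T]$ at which the last sum is at most $H/(2T)$. The corresponding sum with a plus sign is at most 4. By the Cauchy–Schwarz inequality,

$$\sum_{x,u,v}\pi_xw_{uv}\,|h_t^x(u)-h_t^x(v)|\le\sqrt{2H/T}. \tag{3}$$

Lemma 1 and Jensen's inequality for the number of jumps give

$$\sum_{x,u}\pi_x\pi_uh_t^x(u)\,W(x,u)\le C\sqrt\mu\,T^{1/p}.$$

Choose $T$ so that the right side equals $\Delta/4$. Define

$$g^x(u)=h_t^x(u)\,\big(1-2W(x,u)/\Delta\big)_+ .$$

Then $\sum_{x,u}\pi_x\pi_ug^x(u)\ge1/2$. The second factor of $g^x$ lies in $[0,1]$ and changes by at most $2/\Delta$ between adjacent datasets. Thus (3) yields

$$\sum_{x,u,v}\pi_xw_{uv}|g^x(u)-g^x(v)|\le\sqrt{2H/T}+\frac2\Delta\le\frac\phi2\le\phi\sum_{x,u}\pi_x\pi_ug^x(u).$$

Write the first and last expressions as integrals over the level sets $\{g^x>\tau\}$, $\tau>0$. Some nonempty level set must satisfy (2). It lies within distance $\Delta/2$ of $x$, so its diameter is at most $\Delta$.

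**Step 2: A random partition.** Make $S$ a cell, delete all weights incident to it, and repeat. When no weight remains, make the remaining datasets singletons. The cells are disjoint and the vertex weights only decrease. Summing (2) shows that the separated pairs carry at most a fraction $\phi$ of the original weight.

This holds for every choice of weights. The minimax theorem now gives a distribution on partitions that separates each adjacent pair with probability at most $\phi$. ∎

### A.5 Proof of Theorem 1

Normalize $\varepsilon=1$ and put $J=\lceil\log_2n\rceil$. Let $\mathcal P_J$ be the trivial partition, whose cell has $W$-diameter at most $2^J$. For $j=J-1,\dots,0$, obtain $\mathcal P_j$ by refining $\mathcal P_{j+1}$ with a partition from Lemma 2 at $\Delta=2^j$. Let $\mathcal P_{-1}$ consist of singletons.

The cells at all levels form a rooted tree. Choose a representative dataset in each cell. Draw an output for the representative of the root. Then draw an output for each child, conditionally on that of its parent, by an optimal plan between their representatives. Given the partitions, the output $X_D$ at the leaf $\{D\}$ has distribution $P_D$. Hence $(X_D)$ is a realization.

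Fix $D\sim D'$, and let $j\ge0$ be the lowest level at which they share a cell. Given the partitions, Minkowski's inequality along the tree gives

$$\|X_D-X_{D'}\|_{L^\mu}\le2(1+2+\dots+2^j)\le2^{j+2}.$$

A value $j\ge1$ can occur only if the partition drawn at scale $2^{j-1}$ separates the pair. Its probability is therefore at most $C\sqrt{\mu H}\,2^{-jp/2}$. The same bound is trivial for $j=0$. Since $\mu-p/2\ge1/2$,

$$\mathbb E\|X_D-X_{D'}\|^\mu\le C4^\mu\sqrt{\mu H}\sum_{j=0}^J2^{j(\mu-p/2)}\le C8^\mu\sqrt{\mu H}\;n^{\mu-p/2}.$$

Take $\mu$-th roots, and note that $(C\sqrt\mu)^{1/\mu}$ is bounded by an absolute constant. ∎

### A.6 Proof of Lemma 3

**Step 1: The code.** We use the standard existence of bipartite expanders (Sipser and Spielman 1996). There are absolute constants $a_0\ge2$ and $0<\delta<1$ such that the following holds for every large even $\ell$. Some bipartite graph has $\ell$ left vertices of degree $a_0$ and $\ell/2$ right vertices, and every set of $t\le\delta\ell$ left vertices has at least $3a_0t/4$ neighbors.

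At least $a_0t/2\ge t$ of these neighbors meet the set exactly once. Hence the adjacency matrix $B\in\mathbb F_2^{(\ell/2)\times\ell}$ satisfies

$$|Be|\ge|e|\qquad\text{whenever }|e|\le\delta\ell. \tag{4}$$

The code $\mathcal C_0=\ker B$ has dimension at least $\ell/2$ and distance greater than $\delta\ell$.

View $\mathbb F_2^m$ as the space of $\ell\times\ell$ matrices, and put $\Sigma x=(Bx,\,xB^{\mathsf T})\in\mathbb F_2^m$. The kernel of $\Sigma$ is the tensor code $\mathcal C=\mathcal C_0\otimes\mathcal C_0$. Dimensions and distances multiply under tensor products, which gives property 1. Also $|\Sigma e_j|\le2a_0$.

**Step 2: Testability.** We show by row and column decoding (compare Dinur, Sudan, and Wigderson 2006) that

$$|\Sigma x|\ge\min\{\operatorname{dist}(x,\mathcal C),\,\delta\ell\}. \tag{5}$$

Suppose $|\Sigma x|<\delta\ell$. Let $I$ and $J$ index the rows and the columns of $x$ that are not in $\mathcal C_0$. Both sets have size less than $\delta\ell$.

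The entries in $I$ of a word of $\mathcal C_0$ are determined by its other entries, through a fixed linear rule. Apply this rule to every column of $x$, and call the result $y$. Every row of $y$ is a linear combination of rows of $x$ outside $I$, so it lies in $\mathcal C_0$. The columns outside $J$ are unchanged. Thus every row of $By$ is a word of $\mathcal C_0$ supported in $J$, and must vanish. It follows that $y\in\mathcal C$.

Each column of $x+y$ is supported in $I$. By (4), $|\Sigma x|\ge|B(x+y)|\ge|x+y|$, which proves (5).

**Step 3: Hashing.** We use sparse random hashing, as in Kushilevitz, Ostrovsky, and Rabani (2000). Let $G$ be an $n\times m$ array with independent entries. With probability $2/\ell$ an entry is uniform in $\mathbb F_2^b$, and otherwise it is zero. We claim that, with positive probability, all columns have weight at most $4s$ and

$$|Gy|\ge\tfrac s5\min\{|y|,\ell\}\qquad\text{for all }y\in\mathbb F_2^m. \tag{6}$$

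Fix $y$ of weight $t\ge1$, and put $u=\min\{t/\ell,b\}$. The records of $Gy$ are independent. Each is nonzero with probability

$$(1-2^{-b})\big(1-(1-2/\ell)^t\big)\ge\tfrac25\min\{t/\ell,1\}.$$

If $u\le3$, the Chernoff bound shows that (6) fails at $y$ with probability at most

$$\exp\big(-\tfrac n{20}\min\{t/\ell,1\}\big)\le e^{-nu/60}.$$

If $u>3$, each record is zero with probability at most $2^{1-u}$. Failure requires at least $4n/5$ zero records, so its probability is at most

$$2^n\,2^{4n(1-u)/5}\le2^{-nu/5}\le e^{-nu/60}.$$

Now $nu=\min\{st,nb\}$. By (1), the total failure probability is at most

$$\sum_{t\ge1}\big(me^{-s/60}\big)^t+2^me^{-nb/60}\le\tfrac17+(2/e)^m .$$

The probability that some column has weight above $4s$ is at most $me^{-2s/3}\le1/8$. This proves the claim.

Fix such a $G$ and set $A=G\Sigma$. By (6), $G$ is injective, so $\ker A=\mathcal C$. Property 2 holds with $a=8a_0$. Property 3 follows from (5) and (6). ∎

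### A.7 Proof of Lemma 4

**Step 1: Local branches.** We apply the extension formula of McShane (1934) in every sign direction. For $x\in\mathbb F_2^m$ and $\sigma\in\{-1,1\}^m$, define

$$f^x_\sigma(D)=\min_{y:\ |x+y|\le\delta\ell}\big\{\langle\sigma,z(y)\rangle+20|D+Ay|\big\},\qquad F^x(D)=\mathbb E_\sigma\big[\sigma f_\sigma^x(D)\big],$$

where $\sigma$ is uniform. Each $f_\sigma^x$ is 20-Lipschitz in $D$. The coordinates of $\sigma$ are orthonormal, so Bessel's inequality gives

$$\|F^x(D)-F^x(D')\|\le20\,|D+D'|. \tag{7}$$

Let $y$ attain the minimum in $f^x_\sigma(D)$. Put $r=|D+Ax|$ and $t=|A(x+y)|$. For large $\ell$ we have $|x+y|\le\delta\ell\le\delta^2m/2$, so zero is a nearest codeword to $x+y$. Property 3 of Lemma 3 gives $t\ge s|x+y|/5$. Hence

$$|\langle\sigma,z(y)-z(x)\rangle|\le2s|x+y|\le10t.$$

Comparing $y$ with the candidate $x$ gives $-10t+20(t-r)\le20r$. Therefore $t\le4r$, and

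$$|x+y|\le20\,|D+Ax|/s. \tag{8}$$

For $D=Ax$, this forces $y=x$. Thus $F^x(Ax)=\mathbb E_\sigma[\sigma\langle\sigma,z(x)\rangle]=z(x)$.

**Step 2: Consistency.** Put $\theta=\delta n/30$. Call $x$ an *anchor* of $D$ if $|D+Ax|\le\theta$. Adding a codeword to an anchor gives another anchor.

Let $x,x'$ be anchors of $D$. Then $|A(x+x')|\le2\theta<s\delta\ell/5$, so property 3 gives $\operatorname{dist}(x+x',\mathcal C)\le10\theta/s$. After adding a codeword to $x'$, we may assume $|x+x'|\le10\theta/s$.

By (8), every minimizer for $f^x_\sigma(D)$ is within distance $30\theta/s=\delta\ell$ of $x'$. It is therefore a candidate for $f_\sigma^{x'}(D)$. The same holds with $x$ and $x'$ exchanged, so $F^x(D)=F^{x'}(D)$. This argument also applies to $x+v$ and $x'+v$ for each $v\in\mathcal C$. Consequently, for uniform $v\in\mathcal C$, the distribution of $F^{x+v}(D)$ does not depend on the anchor $x$.

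**Step 3: The mechanism.** Let

$$\chi(D)=\Big(1-\frac2\theta\min_x|D+Ax|\Big)_+ .$$

If $D$ has an anchor $x$, output $\chi(D)F^{x+v}(D)$ for uniform $v\in\mathcal C$. Otherwise output zero. Then $P_{Ax}$ is uniform on $z(x+\mathcal C)$. By (7), every anchor satisfies $\|F^x(D)\|\le n+20\theta\le2n$.

Let $D\sim D'$. If $\chi$ vanishes at both datasets, both outputs are zero. Otherwise, say $\chi(D)>0$, and choose $x$ with $|D+Ax|<\theta/2$. Since $\theta\ge2$ for large $\ell$, this $x$ is an anchor of both datasets. Using the same $v$ for both, the outputs differ by at most

$$20+\frac2\theta(n+20\theta)=L. \qquad ∎$$

### A.8 Proof of Theorem 2

It suffices to treat finite $\mu$, since the case $\mu=\infty$ follows by taking a limit. Put $b=\lfloor\log_2q\rfloor$. We may assume $\mathcal X=\mathbb F_2^b$, because a mechanism extends to a larger universe by retracting each record onto a subset of size $2^b$.

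Let $\ell$ be the largest even integer not exceeding $\sqrt k/200$.

**Case 1: $\ell>\ell_0$.** Here $m\le d$, $60m\le nb$ and $s\ge200\log n\ge60\log(8m)$. So (1) holds. Take the mechanism of Lemma 4 and any realization $(X_D)$. Put $\beta=\max_{D\sim D'}\|X_D-X_{D'}\|_{L^\mu}$.

For each $D\in\operatorname{im}A$ and $j\le m$, fix a shortest path of datasets $\Gamma(D,j)$ from $D$ to $D+Ae_j$. It has at most $as$ steps and does not depend on the seed.

Fix a seed for which every $X_D$ lies in the support of $P_D$. The set

$$S=\{x:\ X_{Ax}=z(x)\}$$

contains exactly one point of each coset of $\mathcal C$. Hence $|S|\le2^{3m/4}$. The edge-isoperimetric inequality (Hart 1976) states that at most $|S|\log_2|S|$ pairs $(x,j)$ have both $x\in S$ and $x+e_j\in S$. So at least a quarter of the pairs in $S\times\{1,\dots,m\}$ have $x+e_j\notin S$.

Consider such a pair. The output at the start of $\Gamma(Ax,j)$ is $z(x)$. The output at its end is $z(x+e_j+v)$ for some nonzero $v\in\mathcal C$, which is at distance $2s$ from $z(x+v)$.

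Distinct points of $z(x+\mathcal C)$ are more than $2s\sqrt{\delta^2m}=2\delta n$ apart. By the triangle inequality for $W_\infty$, every output along the path is within distance $Las$ of this set. For $\ell_0$ large enough, $Las\le\delta n/2$. The nearest point of $z(x+\mathcal C)$ must change along the path, and at that step the output moves by at least $\delta n$.

The map $A$ is a bijection from $S$ onto $\operatorname{im}A$. Thus, for almost every seed, at least a quarter of the fixed paths contain a jump of size at least $\delta n$. Sum the $\mu$-th powers of the increments along each path, average over the paths, and take expectations. We obtain

$$as\,\beta^\mu\ge\tfrac14(\delta n)^\mu,\qquad\text{so}\qquad\beta\ge\frac{\delta}{4a}\,n\,(\ell/n)^{1/\mu}\ge c\,n\,(k/n^2)^{\frac1{2\mu}} .$$

Multiplying the outputs by $\varepsilon/L$ gives a bounded $(\infty,\varepsilon)$-WDP mechanism with the required lower bound.

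**Case 2: $\ell\le\ell_0$.** Now $k$ is bounded by an absolute constant, so it suffices to prove the bound $cn^{1-1/\mu}\varepsilon$. We use the classical example of two rotating antipodal points (compare Gigli 2011).

Put $r=\lfloor n/4\rfloor$, and take two disjoint blocks of $2r$ records. Let $N_1,N_2$ count their nonzero records, and put $\zeta=(N_1-r)+i(N_2-r)\in\mathbb C$. Output a uniformly random solution $y$ of $y^2=\zeta|\zeta|$.

This operation preserves moduli and halves angles. The solutions for adjacent datasets can therefore be matched at distance at most 1. So the mechanism is bounded and satisfies $(\infty,1)$-WDP.

By filling each block from left to right, we obtain a cycle of $8r$ datasets along which $\zeta$ traces the boundary of $[-r,r]^2$. Following the matchings around this cycle exchanges the two solutions. Hence every selection of outputs violates a matching at some step, where it jumps by at least $2r-1\ge r$. This gives $8r\beta^\mu\ge r^\mu$. Scaling by $\varepsilon$ proves the bound.

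**Outputs near the supports.** Both cases use only that $X_D$ lies in the support of $P_D$, and both count jumps of size at least $c'n\varepsilon$ for an absolute constant $c'$. If outputs are within $c'n\varepsilon/4$ of the supports, round them to the nearest support points. Each such jump of the rounded family gives a jump of at least $c'n\varepsilon/2$ in the original family. ∎

### A.9 Proof of Theorem 3

The mechanism adapts the chains of atoms used by Andoni, Naor, and Neiman (2018). Identify the datasets with $\{-1,1\}^n$. For a large integer $K$, let $\Lambda$ be the set of integer points on the edges of the cube $[-K,K]^n$. Put $N=|\Lambda|+1$. Let $P_D$ give mass $1/N$ to every point of $\Lambda$, and an additional mass $1/N$ to the vertex $KD$.

For $D\sim D'$, we can turn $P_D$ into $P_{D'}$ by shifting $2K$ masses one unit along the edge from $KD$ to $KD'$. So the mechanism satisfies $(\mu,\varepsilon)$-WDP with $\varepsilon^\mu=2K/N$.

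For large $K$, we claim that

$$\|x-y\|_1\le2\|x-y\|^\mu\qquad\text{for all }x,y\in\Lambda. \tag{9}$$

If $x,y$ differ in at most two coordinates, this follows from integrality. Otherwise, they take the opposite values $\pm K$ in some coordinate. Then $\|x-y\|\ge2K$, and (9) holds once $(2K)^{\mu-1}\ge\sqrt n$.

Take a realization, and write $\max_{D\sim D'}\mathbb E\|X_D-X_{D'}\|^\mu=\lambda\varepsilon^\mu$. We may assume $\lambda\le n$, since otherwise it already satisfies the desired bound. In what follows, $K\to\infty$ with $n$ and $\mu$ fixed.

Put $Z=X_{(1,\dots,1)}$ and $V_D=X_D-Z$. Then $\mathbb E\|V_D\|^\mu=O(K/N)$ and $\|V_D\|=O(K)$. Since $1<\mu\le2$,

$$\mathbb E\|V_D\|^2=O(K^{3-\mu}/N)=o(K^2/N). \tag{10}$$

Let $D$ be uniform and independent of the seed, and let $D^i$ be $D$ with record $i$ flipped. For $i\ne j$, the definition of $P_D$ gives

$$\mathbb E\big[D_iD_jX_{D,i}X_{D,j}\big]=K^2/N.$$

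Substitute $X_D=Z+V_D$. The term containing $Z_iZ_j$ has mean zero, and (10) bounds the term containing $V_{D,i}V_{D,j}$. For a mixed term, the change of variables $D\mapsto D^i$ gives

$$\mathbb E\big[D_iD_jZ_iV_{D,j}\big]=\tfrac12\,\mathbb E\big[D_iD_jZ_i(X_{D,j}-X_{D^i,j})\big]\le\tfrac K2\,\mathbb E\,|X_{D,j}-X_{D^i,j}| .$$

Sum over $i<j$, divide by $K$, and apply (9). This yields

$$(1-o(1))\binom n2\frac KN\le\frac12\sum_{i=1}^n\mathbb E\|X_D-X_{D^i}\|_1\le n\lambda\,\frac{2K}N .$$

Thus $\lambda\ge(1-o(1))(n-1)/4$, uniformly over realizations. Letting $K\to\infty$ proves the theorem. ∎
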